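\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\T}{\mathcal T}
\newcommand{\Lo}{\mathcal L}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Feature learning as transport: the neural feature ansatz\\ at the end of training in ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural feature ansatz (NFA) asserts that training makes the Gram matrix $F$ of a layer's weights proportional to a power of the average gradient outer product $G$. It is a theorem for linear networks, and it has counterexamples for non-linear ones. What a trained ReLU network does on a \emph{typical} task has remained open. In this work, we determine $F$ at every minimizer of the training loss, for one-hidden-layer ReLU networks with weight decay and targets drawn from an anisotropic Gaussian process. We prove that, up to scale, $F$ approaches the solution of $F\Omega F=G$, where $\Omega$ is the input covariance. Thus $F$ is the optimal transport map from the input covariance to the gradient covariance. For a scalar output and weight decay $d^{-\beta}$, the error vanishes as the dimension $d$ and then $\beta$ grow. For white inputs this proves the NFA with exponent $1/2$. For other inputs it corrects the NFA, and shows that $F$ and $G$ can rank features in opposite orders. Finally, we show that weight decay is essential: in the ridgeless limit, every even polynomial target yields a nearly isotropic $F$.
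\end{abstract}

\section{Introduction}

A theory of feature learning should say what the weights of a trained network look like. The \emph{neural feature ansatz} (NFA) \cite{rad} is a concrete proposal. It states that the Gram matrix of the weights, called the \emph{neural feature matrix} (NFM), is proportional to a power of the \emph{average gradient outer product} (AGOP). The ansatz agrees well with experiments, and it is the principle behind recursive feature machines.

Its theoretical status is much weaker. For linear networks, it follows from the balancedness of adjacent layers \cite{rad,tansley}. For non-linear networks, Beaglehole, Mitliagkas and Agarwala \cite{bma} recast it as an alignment between the weights and the \emph{pre-activation tangent kernel} (PTK). They proved that the leading time derivatives of the centered NFM and AGOP align at initialization, in a regime where both are nearly of rank one. At convergence, Boix-Adser\`a et al.\ \cite{fact} derived an exact identity for the NFM, but it involves the unknown residuals. Parkinson et al.\ \cite{parkinson} bounded the weight norm in terms of the spectrum of the gradient outer product. Both \cite{fact} and \cite{tansley} constructed tasks on which the NFA fails.

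These counterexamples are designed by hand, so they leave the main question open: \emph{does the ansatz hold at the end of training on a typical non-linear task, and with which exponent?} We answer it for ReLU networks with one hidden layer, with weight decay on both layers. Our model of a typical task is a draw from a Gaussian process with an unknown metric on the inputs, the kind of prior that recursive feature machines are designed for.

Our starting point is the \emph{alignment reversing} dataset of \cite{bma}. There, a copy of the input covariance appears in the middle of the AGOP and disrupts the ansatz at initialization. We find that the same structure is the law at the end of training:
\[
\text{NFM}\cdot\text{input covariance}\cdot\text{NFM}\ \propto\ \text{AGOP}.
\]
This law says that the PTK features align with the pre-activations (Section~\ref{sec:align}). We prove it in a high-dimensional limit for any number of outputs, including one, and we use it to predict the neural feature correlation (Section~\ref{sec:main}). For white inputs it is the NFA with exponent $1/2$. For other inputs it differs from the law of linear networks, so it cannot come from balancedness.

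The proof shows that the NFM of \emph{every} network that fits the target is bounded below by a specific matrix, and then constructs a network whose weight norm matches the trace of that matrix (Section~\ref{sec:theory}). With one output, the neurons of this network must sit near the ground states of a spherical spin glass. Finally, we show that exact interpolation with minimal norm can erase the learned features (Section~\ref{sec:ridgeless}).

\section{Alignment between the pre-activations and their tangents}\label{sec:align}

\subsection{Preliminaries}

We consider networks $f(x)=A\phi(Wx)$ with $\phi(t)=\max(t,0)$, $W\in\R^{k\times d}$ and $A\in\R^{c\times k}$. Given inputs $x_1,\dots,x_n$ and a target $f^*$, the training loss is
\begin{equation}\label{eq:loss}
\Lo_n(A,W)=\frac1{2n}\sum_{i=1}^n|f(x_i)-f^*(x_i)|^2+\frac\lambda2\big(\|A\|_F^2+\|W\|_F^2\big).
\end{equation}
Let $J_f$ be the input Jacobian, with $\phi'(0)=0$. The NFM and the AGOP are
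\[
F=W^\top W,\qquad G=\frac1n\sum_{i=1}^nJ_f(x_i)^\top J_f(x_i).
\]
The NFA with exponent $\alpha$ states that $F\propto G^\alpha$. The exponent is $1$ in \cite{bma} and $1/2$ in \cite{rad}. The \emph{neural feature correlation} (NFC) is $\rho(F,G^\alpha)$, where $\rho(M,M')=\tr(MM')/(\|M\|_F\|M'\|_F)$. We also compare matrices in the trace norm $\|\cdot\|_1$, after normalizing them as $[M]=M/\tr M$.

\subsection{The transport law}

As observed in \cite{bma}, $G=W^\top KW$, where the \emph{PTK feature covariance} $K$ is the AGOP of $f$ with respect to the pre-activations $Wx$. Suppose that the input covariance is proportional to $\Omega\succ0$. Then the covariance of the pre-activations is proportional to $H=W\Omega W^\top$. Define
\[
\T(G)=\Omega^{-1/2}\big(\Omega^{1/2}G\,\Omega^{1/2}\big)^{1/2}\Omega^{-1/2}.
\]
This matrix is the optimal transport map from $\mathcal N(0,\Omega)$ to $\mathcal N(0,G)$ \cite{olkin}.

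\begin{proposition}[Three forms of the transport law]
The following are equivalent:
\[
W^\top KW\propto W^\top HW,\qquad G\propto F\Omega F,\qquad F\propto\T(G).
\]
\end{proposition}
\begin{proof}
We have $W^\top HW=F\Omega F$ and $\Omega^{1/2}F\Omega F\Omega^{1/2}=(\Omega^{1/2}F\Omega^{1/2})^2$. Positive semidefinite square roots are unique.
\end{proof}

If $\Omega=I$, then $\T(G)=G^{1/2}$. Ziyin et al.\ \cite{ziyin} hypothesized a related alignment between representations and \emph{loss} gradients, driven by gradient noise. There is no gradient noise in our setting.

\section{Weight decay enforces the transport law}\label{sec:main}

\subsection{The NFM at the end of training}

\paragraph{Data setup} The inputs are i.i.d.\ copies of $x=\Omega^{1/2}z$, where $z$ is uniform on the unit sphere $\Sp^{d-1}$. The target is independent of the inputs. Its $c$ coordinates are independent centered Gaussian processes with covariance
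\[
c^{-1}\,\xi(x^\top\Gamma x'),\qquad \xi(t)=\sum_{j\ge0}\xi_jt^j .
\]
Here $\xi$ is a fixed entire function with $\xi_j\ge0$. The matrix $\Gamma\succeq0$ encodes how much each direction matters, and is unknown to the learner. We write $\Sigma=\Omega^{1/2}\Gamma\Omega^{1/2}$.

\paragraph{Notation} We let $d\to\infty$ with $\xi$ and the parameters $\kappa,p$ below fixed. The number of outputs $c$ may depend on $d$. The letter $C$ denotes constants that depend \emph{only} on $\kappa$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may also depend on $p$ and $\xi$. We write $O_P$ and $o_P$ for bounds in probability.

\begin{assumption}[Bounded anisotropy]\label{a:1}
We have $\tr\Sigma=d$. The eigenvalues of $\Omega$ and the non-zero eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

The matrices $\Omega$ and $\Gamma$ need not commute, and a constant fraction of the directions may be irrelevant. Weight decay selects the highest polynomial degree that is learned, as the sample size does for kernel methods \cite{gmmm}. The thresholds are $\Lambda_j=d^{-(j+1)/2}\sqrt{1+d/c}$.

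\begin{assumption}[Weight decay]\label{a:2}
For some even $p\ge2$ with $\xi_p>0$, we have $\lambda/\Lambda_p\to0$ and $\lambda/\Lambda_{p+2}\to\infty$.
\end{assumption}

For $c=1$, these limits hold for $\lambda=d^{-\beta}$ with any non-integer $\beta>1$ and $p=2\lfloor\beta\rfloor$.

\begin{assumption}[Polynomial size]\label{a:3}
We have $n,k\ge d^{N_0}$ for a sufficiently large constant $N_0=N_0(p)$.
\end{assumption}

We call a network \emph{trained} if its loss \eqref{eq:loss} is within $d^{-N_0}$ of the minimum. We treat two regimes, each with an error level $\varepsilon$.
\begin{itemize}
\item[(a)] \emph{Any number of outputs and any input covariance.} Here $p\ge p_0(\kappa)$, $\xi_1=\xi_2=0$, and $\varepsilon=C\log\log p/\log p$.
\item[(b)] \emph{Many outputs and white inputs.} Here $c/d\to\infty$, $\Omega=I$, there is no further condition on $p$ or $\xi$, and $\varepsilon=0$.
\end{itemize}

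\begin{theorem}[Transport law]\label{thm:main}
Under Assumptions \ref{a:1}--\ref{a:3}, in either regime, uniformly over all trained networks,
\[
\big\|[F]-[\T(G)]\big\|_1\le\varepsilon+o_P(1).
\]
Moreover, $\|[F]-[\T(\Gamma)]\|_1\le\varepsilon+o_P(1)$ and $\|[G]-[\Gamma]\|_1=o_P(1)$.
\end{theorem}

For example, take one output and the fixed kernel $\xi(t)=e^t-1-t-t^2/2$. Then the transport law holds with vanishing error as $d\to\infty$ and then $\beta\to\infty$ through non-integer values. The condition $\xi_1=\xi_2=0$ is used only to show that $G$ concentrates. The comparison of $F$ with $\T(\Gamma)$ holds without it.

\subsection{Predicting the NFC}

A few outlying eigenvalues can change a correlation without affecting the trace norm. We rule them out when the spectra consist of blocks.

\begin{theorem}[NFC at the end of training]\label{thm:nfc}
In the setting of Theorem~\ref{thm:main}, suppose that $p\ge20$, and that $\Omega=\Omega_0\otimes I_{d/b}$ and $\Gamma=\Gamma_0\otimes I_{d/b}$ for fixed $b\times b$ matrices $\Omega_0,\Gamma_0$. Then, uniformly over trained networks and for $\alpha\in\{1/2,1\}$,
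\[
\rho(F,\T(G))\ge1-b\varepsilon^2-o_P(1),\qquad
\rho(F,G^\alpha)\le\rho(\T(\Gamma),\Gamma^\alpha)+2\sqrt b\,\varepsilon+o_P(1).
\]
\end{theorem}

The proof shows that $F$ concentrates around a matrix with the same block structure, and is given in Appendix~\ref{app:nfc}.

\paragraph{The exponent} Let $\Omega=I$, and let $\Gamma_0$ have two distinct non-zero eigenvalues. As $\varepsilon\to0$, the NFC with exponent $1/2$ tends to $1$. The NFC with exponent $1$ is asymptotically at most $\rho(\Gamma_0^{1/2},\Gamma_0)<1$.

\paragraph{Reversing the alignment} Let $\Omega_0=\operatorname{diag}(1,\delta^2)$ and $\Gamma_0\propto\operatorname{diag}(1,\delta)$, with $\delta$ small. Then $\T(\Gamma)\propto\operatorname{diag}(\sqrt\delta,1)\otimes I$. The AGOP concentrates on the first block and the NFM on the second. For large $p$, both NFCs are at most $3\sqrt\delta$ with probability tending to one. So the NFA can fail on a random target solely because the inputs are not white.

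\section{Theoretical analysis of the weight norm}\label{sec:theory}

\subsection{Networks as measures}

We view all functions as functions of $z\in\Sp^{d-1}$. We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for their $L^2$ norm and inner product under the uniform probability measure, and $\nabla,\Delta$ for the spherical gradient and Laplacian. For matrices, $\|\cdot\|$ is the operator norm.

As in \cite{bach}, a \emph{network} is a finite positive measure $\nu$ on pairs $(a,v)\in\Sp^{c-1}\times\Sp^{d-1}$. With $\phi_v(z)=\phi(v\cdot z)$ and $w=\Omega^{-1/2}v$, we set
\[
f_\nu=\int a\,\phi_v\,d\nu,\qquad F_\nu=\int\frac{ww^\top}{|w|}\,d\nu,\qquad R(\nu)=\tr F_\nu,\qquad
\Lo(\nu)=\tfrac12\|f_\nu-f^*\|^2+\lambda R(\nu).
\]
A finite network with neurons $(a_i,w_i)$ defines an atomic measure with $f_\nu=f$ and $F_\nu=\sum_i|a_i|w_iw_i^\top/|w_i|$. This equals $F$ when $|a_i|=|w_i|$ for all $i$. By weak compactness, $\Lo$ has a minimizer $\nu_\lambda$. Let $f_\lambda$, $F_\lambda$ and $G_\lambda=\E_xJ_{f_\lambda}^\top J_{f_\lambda}$ be its function, NFM and AGOP.

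\begin{lemma}[Reduction]\label{lem:red}
Uniformly over trained networks, $\|F-F_\lambda\|_1+\|G-G_\lambda\|_1=o_P(1)$.
\end{lemma}

The proof is in Appendix~\ref{app:red}. Let $P_j$ be the projection onto spherical harmonics of degree $j$. The part of the target that will be learned is
\[
f^\circ=\sum_{j\in\mathcal J}P_jf^*,\qquad\mathcal J=\{1\}\cup\{0,2,4,\dots,p\}.
\]

\subsection{Matching bounds}

The following intuition is not used in the proofs. Suppose that the whitened weights are Gaussian with covariance $M$. Then the cost $R$ of fitting the degree $p$ part of the target should satisfy
\[
R^2\ \propto\ \tr(\Omega^{-1}M)\,(\tr M)^{p-1}\,\tr(\Sigma M^{-1})^p .
\]
If $\Omega=I$, this is minimized at $M\propto\Sigma^{1/2}$. If $p$ is large, the first factor hardly matters and the minimizer is nearly the same. Undoing the whitening gives $\T(\Gamma)$. A similar square root arises from reweighted least squares in linear recursive feature machines \cite{linrfm}.

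The difficulty is that the optimal neurons need not be Gaussian, and that they depend on the realization of $f^*$. The next two propositions address this. Let $F_*=[\T(\Gamma)]$, and let $R_*\asymp1/\Lambda_p$ be the deterministic number defined in \eqref{eq:Rstar}.

\begin{proposition}[Lower bound on the NFM]\label{prop:low}
Let $\nu$ be any network, possibly depending on $f^*$, with $\|f_\nu-f^\circ\|=o_P(1)$. In regime (a), uniformly over $0\preceq E\preceq I$,
\[
\tr(EF_\nu)+Cp^{-1/2}R(\nu)\ge R_*\big(\tr(EF_*)-o_P(1)\big).
\]
In regime (b), uniformly over symmetric $E$ with $\|E\|\le1$ and over $t\in[0,1]$,
\[
(1+O(t^2))R(\nu)+pt\tr(EF_\nu)\ge R_*\big(1+pt\tr(EF_*)-o_P(1)\big).
\]
\end{proposition}

\begin{proposition}[A network that attains the bound]\label{prop:up}
There is a network $\nu_0$ with $\|f_{\nu_0}-f^\circ\|^2=O_P(1/d)$ and $R(\nu_0)\le(1+\varepsilon_0+o_P(1))R_*$. Here $\varepsilon_0=C\log\log p/\log p$ in regime (a), and $\varepsilon_0=0$ in regime (b).
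\end{proposition}

Proposition~\ref{prop:low} (Appendix~\ref{app:low}) uses a family of dual certificates, as for the tensor nuclear norm \cite{fl}. Each is a deformation of a spherical $p$-spin Hamiltonian, whose maximum is about $\sqrt{d\log p}$ in the isotropic case \cite{abc}. Proposition~\ref{prop:up} (Appendix~\ref{app:up}) keeps only the exponentially rare neurons at which this Hamiltonian is nearly maximal. For large $p$, the field is close to Derrida's random energy model \cite{derrida}, so these neurons can still have the required covariance. The second moment argument follows those for spiked tensors \cite{pwb}.

\begin{lemma}[The AGOP]\label{lem:agop}
If $\|f_\lambda-f^\circ\|$ and $\lambda R(\nu_\lambda)$ are $o_P(1)$, then $\|G_\lambda-\bar\xi\,\Gamma\|_1=o_P(d)$, where $\bar\xi=\sum_{j\in\mathcal J}j\xi_j$.
\end{lemma}

This is proved in Appendix~\ref{app:agop}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
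Since $f^\circ$ is orthogonal to $f^*-f^\circ$,
\[
\Lo(\nu)=\tfrac12\|f^*-f^\circ\|^2+\tfrac12\|f_\nu-f^\circ\|^2-\ip{f^*-f^\circ,f_\nu}+\lambda R(\nu).
\]
By Lemma~\ref{lem:target}(iv), the third term is $o_P(\lambda)R(\nu)$, uniformly in $\nu$. Assumption~\ref{a:2} says that $\lambda R_*\to0$ and $d\lambda R_*\to\infty$. Hence $\Lo(\nu_\lambda)\le\Lo(\nu_0)$ gives
\[
\|f_\lambda-f^\circ\|=o_P(1),\qquad R(\nu_\lambda)\le(1+\varepsilon_0+o_P(1))R_*.
\]
Apply Proposition~\ref{prop:low} to $\nu_\lambda$ and divide by $R(\nu_\lambda)$. In regime (a), since both matrices have trace one,
\[
\|F_*-[F_\lambda]\|_1=2\sup_{0\preceq E\preceq I}\tr\big(E(F_*-[F_\lambda])\big)\le2\varepsilon_0+2Cp^{-1/2}+o_P(1).
\]
In regime (b), we get $\|F_*-[F_\lambda]\|_1\le O(t)+o_P(1)/t$ for every fixed $t\in(0,1]$. In both cases, Lemma~\ref{lem:red} yields $\|[F]-F_*\|_1\le\varepsilon+o_P(1)$.

Lemmas~\ref{lem:red} and \ref{lem:agop} give $\|G-\bar\xi\Gamma\|_1=o_P(d)$, and $\tr\Gamma\asymp d$. The Powers--St{\o}rmer inequality \cite{ps} states that $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_1$ for $M,M'\succeq0$. It gives $\|\T(G)-\T(\bar\xi\Gamma)\|_F=o_P(\sqrt d)$. Since $\tr\T(\Gamma)\asymp d$,
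\begin{equation}\label{eq:TG}
\|[\T(G)]-F_*\|_1\le\sqrt d\,\|[\T(G)]-F_*\|_F=o_P(1).\qedhere
\end{equation}
\end{proof}

\section{Removing weight decay erases the features}\label{sec:ridgeless}

One might expect minimal norm alone to produce the transport law. It does not. If $\lambda\to0$ before $d\to\infty$, the network must cancel all the high degree terms that its neurons generate, and this forces the neurons to spread over the sphere.

\begin{proposition}[Ridgeless limit]
Let $\Omega=I$, let $p$ be even, and let $f^*$ be any even polynomial of degree at most $p$ that is not identically zero on the sphere. For every $d\ge3$, the minimizers of $\Lo$ satisfy
\[
\limsup_{\lambda\to0}\big\|[F_\lambda]-I/d\big\|_1\le3^p\sqrt{2/d}.
\]
\end{proposition}
\begin{proof}
We use the exact representation of $f^*$, as in \cite{bach,petrini}, and the facts in Appendix~\ref{app:facts}. By (F1), $f^*=\int h(v)\phi_v\,dv$, where $h=\sum_{j\text{ even}}\mu_j^{-1}P_jf^*$. So any weak limit point $\nu$ of $\nu_\lambda$ has $f_\nu=f^*$ and mass at most $\int|h|$. Since $\mu_j\ne0$ for even $j$, the even part of the vector measure $\int a\,\nu(da,dv)$ is $h(v)\,dv$. The symmetrized $v$-marginal of $\nu$ therefore dominates $|h|\,dv$, and so equals it. Thus $F_\lambda\to\int|h|\,vv^\top dv$.

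For symmetric $\|E\|\le1$, the function $v^\top Ev$ has mean $\tr E/d$ and variance at most $2/d$. By (F3) and H\"older's inequality, $\|h\|\le3^p\int|h|$. The claim follows from Cauchy--Schwarz.
\end{proof}

This applies to our random targets when $\xi$ is an even polynomial of degree $p$. So the lower bound on $\lambda$ in Assumption~\ref{a:2} cannot be dropped.

\section{Discussion}

\paragraph{Minimizers and trajectories} Our theorems hold for the output of any algorithm that nearly minimizes the loss. This includes every local minimum with a zero neuron, since such a point is a global minimum \cite{hv}. We do not prove that gradient descent reaches such a point. With one output this may be slow, because the optimal neurons solve a spin glass problem.

\paragraph{Rates} We have not optimized $N_0(p)$. The error in regime (a) decays very slowly in $p$, so that result identifies a limiting law and is not a practical estimate. We do not determine the exact NFM for one output at fixed $p$.

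\paragraph{Deeper layers} The inputs of hidden layers are rarely white. It would be interesting to test whether $\T(G)$ predicts their weights better than $G^{1/2}$ does, and whether it improves the update of recursive feature machines. Our proofs cover only one hidden layer without biases.

\appendix

\section{Standard facts and properties of the target}\label{app:facts}

The harmonics of degree $j$ have dimension $N_j=(2j+d-2)\frac{(j+d-3)!}{j!\,(d-2)!}$, and $-\Delta=j(j+d-2)$ on them.
\begin{itemize}
\item[(F1)] (Funk--Hecke \cite{groemer,bach}.) If $h$ is a harmonic of degree $j$, then $\int h\,\phi_v=\mu_jh(v)$. Here $\mu_0\sim(2\pi d)^{-1/2}$, $\mu_1=1/(2d)$, and $\mu_j=0$ for odd $j\ge3$. For even $j$, $\mu_{j+2}=-\frac{j-1}{j+d+1}\mu_j$. So $|\mu_j|\,d^{(j+1)/2}$ has a positive limit for each $j\in\mathcal J$.
\item[(F2)] (Harmonic projection \cite{axler}.) Let $h(z)=\ip{U,z^{\otimes j}}$ for a symmetric tensor $U$. Then $P_jh$ corresponds to the orthogonal projection $U^0$ of $U$ onto traceless tensors, and $\|P_jh\|^2=\gamma_j|U^0|^2$, where $\gamma_j=j!/\prod_{i<j}(d+2i)$. The kernel $(z\cdot z')^j$ has eigenvalue $\gamma_j$ on degree $j$. On the sphere, $P_jh=h+\sum_{i\ge1}\alpha_i\Delta_{\R^d}^ih$, with constants $\alpha_i=O(d^{-i})$ for fixed $j$.
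\item[(F3)] (Hypercontractivity \cite{janson}.) If $\zeta,\zeta'$ are standard Gaussian vectors with coordinatewise correlation $\varrho\in[0,1]$, then $\E h(\zeta)h(\zeta')\le\|h\|_{L^{1+\varrho}}^2$. A vector-valued polynomial of degree $j$ satisfies $\|h\|_{L^q}\le(q-1)^{j/2}\|h\|_{L^2}$ for $q\ge2$. By integrating out the radius, the latter also holds for homogeneous polynomials on a sphere, and for bihomogeneous ones on a product of two spheres.
\item[(F4)] (Banach \cite{banach}.) A symmetric multilinear form on a Euclidean space attains its norm on the diagonal.
\end{itemize}
We also use the Hanson--Wright and Sudakov--Fernique inequalities, VC bounds and volume bounds for nets \cite{versh}, and the Gaussian Poincar\'e inequality.

Let $S=\Sigma^{1/2}$ and $s=\tr S/d\asymp1$. Let $V$ be the range of $\Sigma$, with dimension $r\ge d/\kappa$, orthogonal projector $\Pi$ and unit sphere $\Sp_V$. Write $f^*=\sum_j\sqrt{\xi_j}\,T_j$, where the $T_j$ are independent homogeneous Gaussian polynomials whose coordinates have covariance $c^{-1}(z^\top\Sigma z')^j$.

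\begin{lemma}\label{lem:target}
\begin{itemize}
\item[(i)] The covariance operator of $\sum_{j\ge i}P_jf^*$ has norm at most $\xi(\kappa)/(cN_i)$.
\item[(ii)] $\E\|T_j-P_jT_j\|^2\le\kappa^jj^2/d$. Hence $f^\circ-\sum_{j\in\mathcal J}\sqrt{\xi_j}T_j$ and $P_pf^*-\sqrt{\xi_p}T_p$ have squared norm $O_P(1/d)$.
\item[(iii)] $\E\|f^*\|^2=O(1)$ and $\E\|\Delta f^*\|^2=O(d^2)$.
\item[(iv)] $\sup_{a,v}|\ip{f^*-f^\circ,a\phi_v}|=O_P(\Lambda_{p+2})$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\Sigma^{\otimes j}\preceq\kappa^jI$, the kernel $(z^\top\Sigma z')^j$ is dominated as an operator by $\kappa^j(z\cdot z')^j$. The kernel $(z\cdot z')^j$ has trace one and acts as a scalar on each degree. So its eigenvalue on degree $i$ is at most $1/N_i$, which proves (i). Its trace on degree $j$ is $N_j\gamma_j=\prod_{i<j}\frac{d-2+i}{d-2+2i}\ge1-j^2/d$, which proves (ii). Part (iii) follows from $\E\|T_j\|^2\le\kappa^j$ and $\|\Delta T_j\|\le j(j+d)\|T_j\|$.

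For (iv), (F1) shows that the process equals $\ip{\sum_{j\ge p+2}P_jf^*,a\phi_v}$. We have $\|a\phi_v-a'\phi_{v'}\|\le(|a-a'|+|v-v'|)/\sqrt d$. By (i) and Sudakov--Fernique, the expected supremum is $\lesssim(cd^{p+3})^{-1/2}(\sqrt c+\sqrt d)\asymp\Lambda_{p+2}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

Write $T_p(z)=Y(Sz)$, where $Y(y)=\ip{\mathcal Y,y^{\otimes p}}$ and $\sqrt c\,\mathcal Y$ is a standard Gaussian element of $\R^c\otimes\operatorname{Sym}^p(V)$. The coordinates of $Y$ have covariance $c^{-1}(y^\top\Pi y')^p$. Let $Y[\cdot,\dots,\cdot]$ be the associated multilinear form. Set
\[
m=\sup_{y\in\Sp_V}|Y(y)|,\qquad \ell=\sup_{y,y'\in\Sp_V,\ y\perp y'}|Y[y',y,\dots,y]|.
\]

\paragraph{Step 1: the maximum of $Y$}
For a standard Gaussian $\zeta\in\R^c$, define $u(t)$ by $\mathbb P(|\zeta|\ge u(t))=e^{-t}$. Standard tail bounds give $u(t)\le\sqrt c+\sqrt{2t}$, and $u(t)\gtrsim\sqrt c+\sqrt t$ for $t\ge1$. The density of $|\zeta|$ is log-concave, so $u$ is concave with $u(0)=0$. Therefore
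\begin{equation}\label{eq:conc}
u(t')/u(t)\le t'/t\qquad\text{for }t'\ge t>0.
\end{equation}

In regime (a), let $t_+=r\log(9\sqrt p\log p)$. For orthonormal $y,y'\in V$, both $\sqrt c\,Y(y)$ and $\sqrt{cp}\,Y[y',y,\dots,y]$ are standard Gaussian. Take a $(\sqrt p\log p)^{-1}$-net of $\Sp_V$ with at most $(3\sqrt p\log p)^r$ points, and a $p^{-2}$-net of the orthonormal pairs with at most $(5p^2)^{2r}$ points. The derivative of $Y$ along a great circle is at most $p\ell$. By (F4), the multilinear form has norm $m$. Union bounds now give, with probability tending to one,
\[
m\le\frac{u(t_+)}{\sqrt c}+\frac{2\sqrt p}{\log p}\,\ell,\qquad
\ell\le\frac{u(8t_+)}{\sqrt{cp}}+\frac mp .
\]
By \eqref{eq:conc}, these imply
\[
m\le\bar m:=\Big(1+\frac C{\log p}\Big)\frac{u(t_+)}{\sqrt c},\qquad\ell\le\frac{C\bar m}{\sqrt p}.
\]

In regime (b), a $(d/c)$-net and (F4) give $m\le u(r\log(9c/d))/\sqrt c+pmd/c$. So with probability tending to one, $m\le\bar m$ for a deterministic $\bar m\to1$.

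In both regimes $\bar m\asymp\sqrt{1+d/c}$. We define
\begin{equation}\label{eq:Rstar}
\vartheta=\tr(\Omega^{-1}[S])\in[1/\kappa,\kappa],\qquad
R_*=\frac{\sqrt{\vartheta\,\xi_p}\;s^p}{|\mu_p|\,\bar m}\asymp\frac1{\Lambda_p}.
\end{equation}
Note that $F_*=\Omega^{-1/2}[S]\Omega^{-1/2}/\vartheta$.

\paragraph{Step 2: the certificates}
For symmetric $M,B$ of norm at most $2\kappa^2$, let $g(v)=Y[Mv,Bv,\dots,Bv]$. We claim that, uniformly in $M$ and $B$,
\begin{equation}\label{eq:pair}
\|P_pg\|=O_P(1),\qquad\ip{P_pg,T_p}=s^p\tr(M[S])\tr(B[S])^{p-1}+o_P(1).
\end{equation}
The tensor of $g$ is the symmetrization of $(M\otimes B^{\otimes(p-1)})\mathcal Y$, and $\gamma_p|\mathcal Y|^2=O_P(1)$. By (F2), this gives the first bound.

The tensor of $T_p$ is $U=S^{\otimes p}\mathcal Y$. To compute expectations, write the projector onto symmetric tensors as an average over permutations. Each permutation contributes one trace per cycle, so all but the identity contribute $O(d^{p-1})$. This gives $\E\gamma_p|U|^2\to1$. Also $\E\gamma_p|U^0|^2=\E\|P_pT_p\|^2\to1$ by Lemma~\ref{lem:target}(ii), since $z^\top\Sigma z$ concentrates at $1$. Hence $\gamma_p|U-U^0|^2=o_P(1)$, and uniformly in $M,B$,
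\[
\ip{P_pg,T_p}=\gamma_p\big\langle\mathcal Y,\big(MS\otimes(BS)^{\otimes(p-1)}\big)\mathcal Y\big\rangle+o_P(1).
\]
By the same expansion, the mean of this quadratic form is the main term in \eqref{eq:pair}, up to $O(1/d)$. By Hanson--Wright, a fixed small deviation $\delta$ has probability at most $2\exp(-c_1\delta^2cd^p)$, for a constant $c_1>0$. The form is $O_P(1)$-Lipschitz in $(M,B)$ for the operator norm, and a $\delta$-net has at most $(C/\delta)^{2d^2}$ points. Since $cd^{p-2}\to\infty$ in both regimes, \eqref{eq:pair} follows.

The polynomial $g$ is even, so (F1) gives the identity
\[
\int a\cdot g(v)\,d\nu=\sum_{j\le p,\ j\text{ even}}\mu_j^{-1}\ip{P_jg,f_\nu}.
\]
For $j<p$ we have $|\mu_p/\mu_j|\lesssim1/d$, while $\|g\|\lesssim m\lesssim\sqrt d$ and $\|f_\nu\|=O_P(1)$. So these terms are $o_P(1/|\mu_p|)$. For $j=p$ we use \eqref{eq:pair} and $\|P_pf_\nu-\sqrt{\xi_p}T_p\|=o_P(1)$. We obtain
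\begin{equation}\label{eq:cert}
\frac{\sqrt\vartheta}{\bar m}\int|g|\,d\nu\ \ge\ R_*\big(\tr(M[S])\tr(B[S])^{p-1}-o_P(1)\big).
\end{equation}

\paragraph{Step 3: regime (b)}
Here $\vartheta=1$, $F_*=[S]$ and $w=v$. Take $M=B=I+tE$. Then $|g(v)|\le\bar m|Bv|^p\le\bar m(1+pt\,v^\top Ev+O(t^2))$. Insert this into \eqref{eq:cert}, and use $(1+x)^p\ge1+px$ on the right.

\paragraph{Step 4: regime (a)}
Take
\[
M=\Omega^{-1/2}E\,\Omega^{-1/2}/\vartheta,\qquad B=I-\frac1{2p}\big(\Omega^{-1}/\vartheta-I\big).
\]
Then $\tr(M[S])=\tr(EF_*)$ and $\tr(B[S])=1$. Fix $v$ and let $y=\Pi Bv$. Splitting $\Pi Mv$ into its components along and orthogonal to $y$ gives
\[
|g(v)|\le m\,|y|^{p-2}\,|Mv\cdot y|+\ell\,|y|^{p-1}\|M\|.
\]
Put $h=|w|^2/\vartheta\in[\kappa^{-2},\kappa^2]$. Since $|Bv|^2\le1-(h-1)/p+C/p^2$ and $\log h\le h-1$,
\[
|y|^{p-2}\le|Bv|^{p-2}\le e^{-(h-1)/2}+C/p\le h^{-1/2}+C/p .
\]
Next, $|Mv\cdot y|\le v^\top Mv+C|Bv-y|+C/p$. Since $|y|^2+|Bv-y|^2=|Bv|^2$, we also have $|y|^{p-2}|Bv-y|\le|Bv|^{p-1}/\sqrt{p-1}$. Combining these bounds with $\ell\le C\bar m/\sqrt p$,
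\[
\frac{\sqrt\vartheta}{\bar m}\,|g(v)|\le\sqrt{\vartheta/h}\;v^\top Mv+\frac C{\sqrt p}=\frac{w^\top Ew}{|w|}+\frac C{\sqrt p}.
\]
The mass of $\nu$ is at most $\sqrt\kappa R(\nu)$. Integrating and applying \eqref{eq:cert} completes the proof.\qed

\section{Proof of Proposition~\ref{prop:up}}\label{app:up}

By (F1), $f^\circ-P_pf^*$ is represented exactly by the density $\sum_{j\in\mathcal J,\,j<p}\mu_j^{-1}P_jf^*$. Its cost is $O_P(d^{(p-1)/2})$ if $p\ge4$, and $O_P(d)$ if $p=2$. This is $o_P(R_*)$ in both regimes. By Lemma~\ref{lem:target}(ii), it remains to approximate $\sqrt{\xi_p}T_p$.

Let $Q=\Sigma^{1/4}$, and let $d\theta$ be the uniform probability measure on $\Sp_V$. Let $\mu_p^{(r)}$ be the coefficient from (F1) in dimension $r$, and put $\tau=\sqrt{\xi_p}\,s^{(p-1)/2}/\mu_p^{(r)}$. A density $h:\Sp_V\to\R^c$ defines a network with function and cost
\[
f^h(z)=\tau\int h(\theta)\,\phi(\theta\cdot Qz)\,d\theta,\qquad
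R^h=|\tau|\int|h(\theta)|\,|\Omega^{-1/2}Q\theta|\,d\theta .
\]

\paragraph{Step 1: a dense network}
Let $Z$ be the degree $p$ harmonic component of $\theta\mapsto Y(Q\theta)$ on $\Sp_V$. Write $c^{-1}\Phi(\theta,\theta')$ for the covariance of its coordinates, and $\sigma(\theta)^2=\Phi(\theta,\theta)$.

Applying the Euclidean Laplacian $i$ times in $\theta$ to $(\theta^\top S\theta')^p$ gives a constant times $|S\theta'|^{2i}(\theta^\top S\theta')^{p-2i}$. Applying it $i'\le i$ times in $\theta'$ then gives a sum of $r^{i'}$ bounded partial derivatives. So the $(i,i')$ term in the expansion of $\Phi$ from (F2) is $O(d^{-\max(i,i')})$. Therefore, uniformly on $\Sp_V$,
\begin{equation}\label{eq:cov}
\Phi(\theta,\theta')=(\theta^\top S\theta')^p+O(1/d),\qquad\E|Z(\theta)-Y(Q\theta)|^2=O(1/d).
\end{equation}
In particular $\sigma\asymp1$. Also, $\Phi$ is an orthogonal projection of $(\theta^\top S\theta')^p$ in $L^2(\Sp_V\times\Sp_V)$. So by (F3),
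\begin{equation}\label{eq:mom}
\|\Phi\|_{L^q}\lesssim d^{-p/2}\qquad\text{for each fixed }q.
\end{equation}

Write $Qz=|Qz|\theta_z$. By (F1) and homogeneity,
\[
f^Z(z)=\sqrt{\xi_p}\,s^{(p-1)/2}|Qz|\,Z(\theta_z),\qquad T_p(z)=|Qz|^p\,Y(Q\theta_z).
\]
The quantity $|Qz|^2$ is bounded, with mean $s$ and variance $O(1/d)$. With \eqref{eq:cov}, this gives $\E\|f^Z-\sqrt{\xi_p}T_p\|^2=O(1/d)$.

Similarly, $\sigma(\theta)^2$ concentrates at $(sd/r)^p$, and $|\Omega^{-1/2}Q\theta|^2$ concentrates at $\vartheta sd/r$. Since $\mu_p^{(r)}\sim(d/r)^{(p+1)/2}\mu_p$,
\begin{equation}\label{eq:I0}
|\tau|\int\sigma(\theta)\,|\Omega^{-1/2}Q\theta|\,d\theta\ \sim\ |\tau|\sqrt\vartheta\,(sd/r)^{(p+1)/2}\ \sim\ \bar mR_* .
\end{equation}
The variable $\int|Z|^2$ has mean $\int\sigma^2$ and variance $2\|\Phi\|_{L^2}^2/c\to0$. By Cauchy--Schwarz, $R^Z\le(1+o_P(1))\bar mR_*$. This finishes regime (b), where $\bar m\to1$.

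\paragraph{Step 2: keeping only the best neurons}
In regime (a) we must save the factor $\bar m$, which is of order $\sqrt d$ for one output. Let
\[
t_1=r\log(\sqrt p/\log p),\qquad t=t_1-r\log2,\qquad\bar u=\E\big[|\zeta|\ \big|\ |\zeta|\ge u(t)\big].
\]
Define
\[
\chi(\zeta)=e^t\,\mathbf 1\{|\zeta|\ge u(t)\},\qquad\psi(\zeta)=\frac c{\bar u}\,\frac{\zeta}{|\zeta|}\,\chi(\zeta).
\]
Then $\chi$ is even with mean one, and $\psi$ is odd with $\E\psi(\zeta)\zeta^\top=I$. The vector $\zeta_\theta=\sqrt c\,Z(\theta)/\sigma(\theta)$ is standard Gaussian. Our density is
\[
h(\theta)=\sigma(\theta)\,\psi(\zeta_\theta)/\sqrt c .
\]

The coordinatewise correlation of $\zeta_\theta$ and $\zeta_{\theta'}$ is $\varrho=\Phi(\theta,\theta')/(\sigma(\theta)\sigma(\theta'))$. Hermite expansions give
\[
\operatorname{Cov}\big(\chi(\zeta_\theta),\chi(\zeta_{\theta'})\big)=\Psi_2(\varrho),\qquad
c^{-1}\E\big(\psi(\zeta_\theta)-\zeta_\theta\big)\cdot\big(\psi(\zeta_{\theta'})-\zeta_{\theta'}\big)=\Psi_3(\varrho),
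\]
where $\Psi_i$ is a power series with non-negative coefficients and no terms of order below $i$. We have $c/\bar u^2\le c/(\E|\zeta|)^2\le2$. So (F3) gives $\Psi_i(x)\le2\exp(2tx/(1+x))$ for $x\in[0,1]$.

Let $\omega$ be the absolute cosine of the angle between $Q\theta$ and $Q\theta'$, and let $\varrho_+=\max(|\varrho|,1/d)$. By \eqref{eq:cov}, $\varrho_+\le\omega^p+O(1/d)$. Since $t=O(d)$,
\begin{equation}\label{eq:Psi}
|\Psi_i(\varrho)|\le(|\varrho|/\varrho_+)^i\,\Psi_i(\varrho_+)\lesssim(d|\varrho|)^i\exp\Big(\frac{2t\omega^p}{1+\omega^p}\Big).
\end{equation}

\paragraph{Step 3: an exponential moment}
We claim that, for $p\ge p_0(\kappa)$,
\begin{equation}\label{eq:expm}
\iint\exp\Big(\frac{2t_1\omega^p}{1+\omega^p}\Big)d\theta\,d\theta'=O(1).
\end{equation}
The condition number of $Q$ on $V$ is at most $\sqrt\kappa$. So $\omega\le\sqrt\kappa\,|\theta\cdot y|$, for a unit vector $y\in V$ that depends only on $\theta'$. Also $\sin\angle(\theta,\theta')\le\kappa\sqrt{1-\omega^2}$.

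Where $\omega^{p-2}\le(\log p)^{-2}$, the exponent is at most $r\omega^2/\log p\le r(\theta\cdot y)^2/4$. The even moments of $\sqrt r\,\theta\cdot y$ are at most those of a standard Gaussian. So this region contributes at most $\sqrt2$.

Elsewhere, $1-\omega^2\le4\log\log p/(p-2)$, so $\sin\angle(\theta,\theta')\le\delta:=\log p/\sqrt p$. The squared sine has law $\mathrm{Beta}(\frac{r-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{r-1}2,1)$. So this region has measure at most $\delta^{r-1}$. The integrand is at most $e^{t_1}=\delta^{-r}$, and the region contributes at most $1/\delta$. This proves \eqref{eq:expm}.

\paragraph{Step 4: error and cost}
The ratio $t_1/t>1$ does not depend on $d$. By H\"older's inequality, \eqref{eq:mom}, \eqref{eq:Psi} and \eqref{eq:expm},
\[
\iint|\Psi_i(\varrho)|\,d\theta\,d\theta'\lesssim d^{\,i(1-p/2)},\qquad i=2,3.
\]
The case $i=3$ gives $\E\|f^h-f^Z\|^2\lesssim\tau^2d^{3-3p/2}\asymp d^{4-p/2}$, which is $O(1/d)$ for $p\ge10$. The case $i=2$ shows that $R^h$ has vanishing relative variance. By \eqref{eq:I0} and \eqref{eq:conc},
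\[
\frac{\E R^h}{R_*}\sim\frac{\sqrt c\,\bar m}{\bar u}\le\Big(1+\frac C{\log p}\Big)\frac{u(t_+)}{u(t)}\le\Big(1+\frac C{\log p}\Big)\frac{t_+}t\le1+\frac{C\log\log p}{\log p}.
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem:agop}}\label{app:agop}

Closeness in $L^2$ does not control gradients, so we use optimality again. Let the direction $v$ of every neuron diffuse on the sphere for time $t$. By (F1), this replaces $f_\lambda$ by $e^{t\Delta}f_\lambda$. The Laplacian of $v\mapsto|\Omega^{-1/2}v|$ is $O(d)$, so the cost changes by $O(td)R(\nu_\lambda)$. The loss cannot decrease. Letting $t\to0$,
\begin{equation}\label{eq:heat}
\|\nabla f_\lambda\|^2\le\ip{\nabla f^*,\nabla f_\lambda}+O(d)\,\lambda R(\nu_\lambda).
\end{equation}
Since $\ip{\nabla f^*,\nabla f^\circ}=\|\nabla f^\circ\|^2$ and $\|\Delta(f^*-2f^\circ)\|=\|\Delta f^*\|$, this gives
\[
\|\nabla(f_\lambda-f^\circ)\|^2\le\ip{\nabla(f^*-2f^\circ),\nabla(f_\lambda-f^\circ)}+o_P(d)\le\|\Delta f^*\|\,\|f_\lambda-f^\circ\|+o_P(d)=o_P(d).
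\]

Let $T=\sum_{j\in\mathcal J}\sqrt{\xi_j}T_j$. The difference $T-f^\circ$ has degree at most $p$, so $\|\nabla(T-f^\circ)\|=O_P(1)$ by Lemma~\ref{lem:target}(ii). The radial derivatives of $T$ and $f_\lambda$ also have norm $O_P(1)$. So their Jacobians in $z$ differ by $o_P(\sqrt d)$ in $L^2$. By Cauchy--Schwarz and a change of variables, it suffices to show that $G_T=\int(\partial_zT)^\top\partial_zT$ satisfies $\|G_T-\bar\xi\Sigma\|_1=o_P(d)$.

Let $\pi(t)=\sum_{j\in\mathcal J}\xi_jt^j$. The gradient of one coordinate of $T$ has cross-covariance $c^{-1}M(z,z')$, where
\[
M(z,z')=\pi'(z^\top\Sigma z')\,\Sigma+\pi''(z^\top\Sigma z')\,\Sigma z'z^\top\Sigma .
\]
Hence $\E G_T=\int M(z,z)\,dz$ is within $o(d)$ of $\pi'(1)\Sigma=\bar\xi\Sigma$ in trace norm. By Wick's formula,
\[
\E\|G_T-\E G_T\|_F^2=\frac1c\iint\big((\tr M)^2+\tr(M^2)\big)\lesssim\frac1c\Big(1+d^2\iint\pi'(z^\top\Sigma z')^2\Big).
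\]
In regime (a) this is $O(1)$, because $\pi'(t)=O(|t|^3)$. In regime (b) it is $O(d^2/c)=o(d)$. We conclude using $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$.\qed

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

Call a quantity \emph{negligible} if it is $O_P(d^{-N})$ uniformly over trained networks, where $N\to\infty$ as $N_0\to\infty$. This property survives taking positive powers and multiplying by fixed powers of $d$. For large $d$ we have $1/\lambda\le d^{(p+3)/2}$. Comparison with the zero network shows that $\|A\|_F^2+\|W\|_F^2$ and $R(\nu_\lambda)$ are $O_P(1/\lambda)$.

\paragraph{Balancing} Let $\nu$ be the measure of a trained network. Balancing its neurons lowers \eqref{eq:loss} by $\frac\lambda2\sum_i(|a_i|-|w_i|)^2$, so this sum is negligible. Hence so is $\|F-F_\nu\|_1\le\sum_i|w_i|\,\big||a_i|-|w_i|\big|$.

\paragraph{Sampling} Let $h$ be $1$ or $f^*$, and let $\mathcal A$ range over intersections of two half-spaces. By symmetrization, Sauer's lemma and bounded differences, the empirical mean of $h\mathbf 1_{\mathcal A}$ is uniformly within $O_P(\sqrt{d\log n/n})$ of its population mean. Since $\phi_v=\int_0^1\mathbf 1\{v\cdot z>t\}\,dt$, the same holds for $\phi_v\phi_{v'}$, $f^*\phi_v$ and $\phi'(v\cdot z)\phi'(v'\cdot z)$. Thus $G$ differs negligibly from $\E_xJ_f^\top J_f$. Likewise, on networks of cost $O_P(1/\lambda)$, the empirical and population losses differ by a constant plus a negligible term.

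\paragraph{Finite width} Sampling $k$ neurons from $|w|\,d\nu_\lambda$ gives a balanced network with the same cost, and with expected population loss at most $\min\Lo+O(R(\nu_\lambda)^2/k)$. It follows that $\eta=\Lo(\nu)-\min\Lo$ is negligible. By convexity, $\|f-f_\lambda\|^2\le2\eta$.

\paragraph{Gradients} Let $e_j=\|\nabla P_j\phi_v\|^2=j(j+d-2)N_j\mu_j^2$. For even $j\ge2$, (F1) gives
\[
\frac{e_{j+2}}{e_j}\le\Big(\frac{j-1}{j+1}\Big)^{3/2}\,\frac{2j+d+2}{2j+d-2}\cdot\frac{j+d-1}{j+d+1}.
\]
The product telescopes, and $e_2\le1$, so $e_j\le2(j-1)^{-3/2}$. Splitting at degree $L\ge2$,
\[
\|\nabla(f-f_\lambda)\|^2\lesssim L(L+d)\,\eta+\big(R(\nu)+R(\nu_\lambda)\big)^2L^{-1/2}.
\]
Taking $L\asymp\eta^{-1/4}$ shows that this is negligible. By homogeneity, the radial derivative of $f-f_\lambda$ is $f-f_\lambda$. So $\|J_f-J_{f_\lambda}\|$ is negligible, and hence so is $\|G-G_\lambda\|_1$.

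\paragraph{Weights} We use an approximate form of the identity of \cite{fact}. Let $\mathcal F(f)$ be the symmetric part of $\lambda^{-1}\E_x[J_f^\top(f^*-f)\,x^\top]$. For symmetric $\|E\|\le1$ and small $t$, replace each weight $w$ by $(I+tE)w$. The cost changes by $t\tr(EF_\nu)+O(t^2)R(\nu)$. The function changes by $tJ_f(x)Ex$ plus a remainder. The remainder has norm $O(|t|^{3/2}d^{1/4})R(\nu)$, because each pre-activation changes sign on a set of measure $O(|t|\sqrt d)$. Therefore
\[
-\eta\le\lambda t\tr\big(E(F_\nu-\mathcal F(f))\big)+O_P(d^{O(1)})\,|t|^{3/2}.
\]
Taking $t=\pm\eta^{2/3}$ shows that $\|F_\nu-\mathcal F(f)\|_1$ is negligible. For an exact minimizer, letting $t\to0^\pm$ gives
\begin{equation}\label{eq:fact}
F_\lambda=\mathcal F(f_\lambda).
\end{equation}
Finally, $\|\mathcal F(f)-\mathcal F(f_\lambda)\|_1$ is negligible, because $\|f-f_\lambda\|$ and $\|J_f-J_{f_\lambda}\|$ are.\qed

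\section{Proof of Theorem~\ref{thm:nfc}}\label{app:nfc}

Write $\|g\|_+=\|g\|+\|\nabla g\|/\sqrt d$. For a target $g$ with $\|g\|_+<\infty$, let $f_g$ be the minimizing function, $e_g=g-f_g$ its residual, and $F(g)$ its NFM. The NFM is unique by \eqref{eq:fact}.

\paragraph{Step 1: stability}
By convex duality, $e_g$ is the $L^2$ projection of $g$ onto the convex set
\[
\mathcal C=\{e:\ |\ip{e,f_\nu}|\le\lambda R(\nu)\text{ for all }\nu\}.
\]
Hence $\|e_g-e_{g'}\|^2\le\ip{e_g-e_{g'},g-g'}$, and both $e_g$ and $f_g$ are $1$-Lipschitz in $g$. Inequality \eqref{eq:heat} holds for any target, with $\lambda R\le\|g\|^2/2$. So $\|f_g\|_++\|e_g\|_+\lesssim\|g\|_+$.

By \eqref{eq:fact}, each entry of $\lambda F(g)$ is the average of two terms $\ip{e_g,Df_g}$, where $D=(y\cdot z)\,y'\cdot\partial_z$ and $|y|,|y'|\le\sqrt\kappa$. Here functions are extended to be homogeneous of degree one. Gaussian integration by parts gives
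\[
\ip{h,Dh'}+\ip{Dh,h'}=\int h\cdot h'\,\big((d+2)(y\cdot z)(y'\cdot z)-y\cdot y'\big)\,dz .
\]
Therefore
\begin{equation}\label{eq:ibp}
|\ip{h,Dh'}|\lesssim d\,\min\big(\|h\|\,\|h'\|_+,\ \|h\|_+\|h'\|\big).
\end{equation}
It follows that each entry of $F(g)-F(g')$ is $O(d/\lambda)(\|g\|_++\|g'\|_+)\|g-g'\|$.

\paragraph{Step 2: high degrees}
Now let $g=\sum_{j\ge7}P_jf^*$. By Lemma~\ref{lem:target}, its covariance has norm $O(d^{-7})$, and $\E\|g\|_+^2=O(1)$. Apply the Gaussian Poincar\'e inequality to each entry of $F$, first for finite truncations of $g$, and then pass to the limit. Since $1/\lambda=o(dR_*)$,
\[
\E\|F(g)-\E F(g)\|_F^2\lesssim d^2\cdot(d/\lambda)^2\cdot d^{-7}=o(R_*^2/d).
\]

\paragraph{Step 3: low degrees}
Degrees $3$ and $5$ are orthogonal to every network and do not affect the minimizers. So $F_\lambda=F(g')$, where $g'=g+g_0$ and $g_0=\sum_{j\in\{0,1,2,4,6\}}P_jf^*$. By (F1), $g_0$ is computed by a network of cost $O_P(d^{7/2})$. The function $Dg_0$ is a linear function plus an even polynomial of degree at most $8$, and has norm $O_P(\sqrt d)$. So it is computed by a network of cost $O_P(d^5)$. Since $e_g,e_{g'}\in\mathcal C$,
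\[
\|e_{g'}-e_g\|^2\le\ip{e_{g'}-e_g,g_0}=O_P(\lambda d^{7/2}),\qquad|\ip{e_g,Dg_0}|=O_P(\lambda d^5).
\]
We apply these bounds and \eqref{eq:ibp} to the identity
\[
\ip{e_{g'},Df_{g'}}-\ip{e_g,Df_g}=\ip{e_{g'}-e_g,Df_{g'}}-\ip{e_g,D(e_{g'}-e_g)}+\ip{e_g,Dg_0}.
\]
This gives $\|F_\lambda-F(g)\|_F=O_P(d^{15/4}\lambda^{-1/2}+d^6)$. That is $o_P(R_*/\sqrt d)$, because $1/\lambda=o(dR_*)$ and $R_*\gtrsim d^{p/2}\ge d^{10}$.

\paragraph{Step 4: symmetry}
For every orthogonal $O$, the matrix $I_b\otimes O$ commutes with $\Omega$ and preserves the law of $g$. So $\E F(g)$ commutes with all these matrices, and has the form $M_0\otimes I$. Proposition~\ref{prop:low}, with $E=I$ or $t=0$, gives $\tr F_\lambda\ge R_*/2$ with probability tending to one. By Steps 2 and 3 and Lemma~\ref{lem:red}, $[F]$ is within $o_P(d^{-1/2})$ of a matrix of this form in Frobenius norm.

The matrix $F_*$ has the same form, and such matrices satisfy $\|M\|_F\le\sqrt{b/d}\,\|M\|_1$. Since $\|F_*\|_F\ge d^{-1/2}$, Theorem~\ref{thm:main} gives
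\[
\|[F]-F_*\|_F\le\big(\sqrt b\,\varepsilon+o_P(1)\big)\|F_*\|_F .
\]
This bounds the sine of the angle between $F$ and $F_*$. Together with \eqref{eq:TG}, it proves the first claim.

It also gives $\rho(F,G^\alpha)\le\rho(F_*,G^\alpha)+2\sqrt b\,\varepsilon+o_P(1)$. Recall that $\|G-\bar\xi\Gamma\|_1=o_P(d)$. For $\alpha=1/2$, the Powers--St{\o}rmer inequality gives $\rho(F_*,G^{1/2})=\rho(F_*,\Gamma^{1/2})+o_P(1)$. For $\alpha=1$, since $\|F_*\|=O(1/d)$ and $\|\Gamma\|=O(1)$,
\[
\tr(F_*G)=\bar\xi\tr(F_*\Gamma)+o_P(1),\qquad
\|G\|_F\ge\frac{\tr(\Gamma G)}{\|\Gamma\|_F}=\bar\xi\,\|\Gamma\|_F-o_P(\sqrt d).
\]
So $\rho(F_*,G)\le\rho(F_*,\Gamma)+o_P(1)$, which proves the second claim.\qed

\end{document}
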